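# Convex Events in Linearized Noise-Driven Oscillators: A Dimension-Free Floor for the "Unruly" Peak

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy oscillator is often read out through events, the crossings of a subset $E$ of a Poincaré section. As the noise increases, the variance growth rate of the event count can pass through a large peak. Karamchandani called this behavior "unruly" and analyzed it for planar oscillators. We ask whether the peak can be designed away by using more dimensions, anticorrelated cycles, and timing that compensates for missed events. For the linearized Gaussian Poincaré map and convex $E$, it cannot. When the event probability $p$ exceeds $1/2$, the variance growth rate is at least $(2p-1)^2(1-p)/23$ in every dimension. The threshold is sharp, since for $p\le1/2$ the infimum is zero. As $p\to1$ we determine the infimum up to $O((1-p)^2)$. If $E$ is a proper convex subset of the section and the limit cycle pierces its interior, the rate exceeds $1/34$ per period at some noise strength. No such bound holds for star-shaped $E$. The lower bounds come from a variance inequality for the number of convex sets containing a Gaussian vector, which requires neither symmetry nor centering.

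## 1 Introduction

### 1.1 Background: Event Statistics, Unruliness, and the Limits of the Planar Theory

Phase reduction predicts that an oscillator's phase diffuses at a rate proportional to the input noise. The prediction can fail badly for an observer who registers only some cycles, such as those in which a neuron fires. Karamchandani (2024) models the registered cycles as crossings of a subset $E$ of a Poincaré section and studies the *temporal variance growth rate* (TVGR) of their count. The TVGR follows phase reduction for weak noise, but it can then rise by orders of magnitude before falling again.

For the linearized Poincaré map, that work splits the TVGR into a Markov-only term, a mixed term, and a temporal term. For planar oscillators, events in different cycles are nonnegatively correlated. The Markov-only term is therefore at least $\mathcal E(1-\mathcal E)$, where $\mathcal E$ is the event probability, and this produces the peak.

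Two situations remain unresolved there. A strongly negative mixed term leads to a parameter region labeled "unclear". Higher-dimensional oscillators are treated only without correlations between cycles, for a half-space and a centered ellipsoid, with the speculation that other bounded convex sets behave like the ellipsoid.

### 1.2 Going Beyond Planar Oscillators: Can the Peak Be Designed Away?

Each situation suggests a way to build a more regular oscillator. If cycles that miss $E$ are also short, the oscillator makes up for lost events. If the amplitude dynamics are irreversible, a miss can make later misses less likely. Irreversibility is a known means of reducing asymptotic variances (Duncan, Lelièvre and Pavliotis, 2016).

Suppose that a designer may choose the dimension, the Floquet multipliers, the noise covariance, and the event set. *Can the peak be made arbitrarily low?*

Within the linearized model, the answer depends on the shape of $E$. For star-shaped sets it is yes, already for three-dimensional oscillators. For convex sets it is no. Cancellation can be almost perfect when $\mathcal E\le1/2$, but it is limited, uniformly in the dimension, when $\mathcal E>1/2$. An oscillator that fires on every noiseless cycle must pass through the latter range as the noise grows.

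### 1.3 Organization of the Paper

Section 2 gives the model and our approach. Section 3 states the variance inequality, and Section 4 tests it on toy models. Section 5 contains the main results for oscillators. Extensions and discussion follow in Sections 6 and 7. The longer proofs are in the Supplementary Information (SI).

## 2 Linearized Dynamics and the Temporal Variance Growth Rate

### 2.1 The Model

Consider an oscillator of dimension $d+1$ and period $1$, driven by noise of strength $D>0$. Let $\psi_k\in\mathbb R^d$ be its $k$th crossing of the section and $\Delta T_k$ the time to the next crossing. Following Hitczenko and Medvedev (2013) and Karamchandani (2024), a *linearized oscillator* is the stationary process

$$
\psi_{k+1}=\Lambda\psi_k+\sqrt{2D}\,\eta_k,\qquad 
\Delta T_k=1+\langle\nu,\psi_k\rangle+\sqrt{2D}\,\zeta_k. \tag{1}
$$

Here $\Lambda$ is a real matrix of spectral radius less than $1$, and $\nu\in\mathbb R^d$. The pairs $(\eta_k,\zeta_k)$ are i.i.d. centered Gaussian vectors, and $\Gamma=\operatorname{cov}\eta_k$ is positive definite. We allow any correlation between $\eta_k$ and $\zeta_k$. The covariance of $\psi_k$ is $2D\Gamma_{ss}$, where $\Gamma_{ss}=\sum_{j\ge0}\Lambda^j\Gamma(\Lambda^T)^j$.

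For an event set $E\subset\mathbb R^d$, let $\mathcal E=\mathbb P(\psi_0\in E)$. The TVGR is

$$
\mathcal V=\lim_{n\to\infty}\frac1n\operatorname{var}\sum_{k=0}^{n-1}\big(1_E(\psi_k)-\mathcal E\,\Delta T_k\big). \tag{2}
$$

This is Karamchandani's renewal-reward expression for twice the effective phase diffusion coefficient, and we take it as the definition. When $E=\mathbb R^d$ it equals $cD$ for a constant $c\ge0$. This is the value predicted by phase reduction.

We also write $\sigma^2(f)=\lim n^{-1}\operatorname{var}\sum_{k<n}f(\psi_k)$, so that $\sigma$ is a seminorm. The maximal correlation of two jointly Gaussian vectors is attained by linear functions (Gebelein, 1941; Kolmogorov and Rozanov, 1960). With $A=\Gamma_{ss}^{-1/2}\Lambda\Gamma_{ss}^{1/2}$, this gives

$$
|\operatorname{cov}(f(\psi_0),f(\psi_m))|\le\|A^m\|_{op}\operatorname{var}f(\psi_0),\qquad 
\sigma^2(f)\le C_0\operatorname{var}f(\psi_0), \tag{3}
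$$

where $C_0=1+2\sum_{m\ge1}\|A^m\|_{op}$ does not depend on $D$. Covariances involving $\Delta T_k$ also decay geometrically, so the limit (2) exists.

### 2.2 Theoretical Approach

We make three choices.

1. We regard $n$ cycles as one Gaussian vector, so that each event is a convex set in a common space.
2. We replace the timing term in (2) by the most favorable affine function of that vector. This accounts for every possible mixed term.
3. We bound the total variance, since individual covariances may be negative.

The closest earlier tools are Gaussian correlation inequalities. Royen (2014) proved that origin-symmetric convex sets are nonnegatively correlated, and Nakamura and Tsuji (2025) extended this to sets with Gaussian barycenter zero. In those cases $\mathcal V\ge\mathcal E(1-\mathcal E)$ follows at once. Their hypotheses exclude even a threshold event, for which negative correlations do occur. We use Courtade's (2026) tilted form of these inequalities when the event probability is near $1$.

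A second established method keeps only the second Wiener chaos (Lachièze-Rey, 2021; Gass, 2025). This cannot give a dimension-free result. The degree-two Hermite weight of a cube of fixed Gaussian measure is of order $(\log d)^2/d$; see De and Servedio (2019) for low-degree weights of convex sets. We instead use Hessians of smoothed indicators at all scales, along the martingale that Eldan (2015) used to study noise stability. The threshold $1/2$ enters through Ehrhard's inequality, as it does in Fogarty's (2026) comparison theorem for convex sets.

## 3 Variance of Convex Event Counts

Let $Z$ be a standard Gaussian vector in $\mathbb R^N$ with law $\gamma$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $F\in L^2(\gamma)$, define the *nonlinear variance*

$$
\mathcal N(F)=\min_{\ell\ \mathrm{affine}}\operatorname{var}\big(F(Z)-\ell(Z)\big)=\operatorname{var}F(Z)-|\mathbb E\,ZF(Z)|^2 .
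$$

For $0<p<1$ we write

$$
q=1-p,\qquad a=\Phi^{-1}(p),\qquad v_0(p)=pq-\varphi(a)^2 .
$$

Thus $v_0(p)$ is the nonlinear variance of the indicator of a half-space of measure $p$.

**Theorem 1.** *Let $K_1,\dots,K_n\subset\mathbb R^N$ be convex sets, each of Gaussian measure $p<1$, and let $F=\sum_i1_{K_i}$.*

*(a) If $p>1/2$, then*
$$\mathcal N(F)\ge n\,\frac{(2p-1)^2\,q}{23}.$$

*(b) If $p\ge9/10$, then*
$$\mathcal N(F)\ge\frac{\sum_i\mathcal N(1_{K_i})}{1+10q}\ge n\,\frac{v_0(p)}{1+10q}.$$

The proof is in SI Sections S1–S3. Part (a) uses no correlation inequality.

## 4 Variance for Three Toy Models

**A wheel.** Take a planar sector of angle $2\pi j/n$ and its $n$ rotations by multiples of $2\pi/n$. Almost every point lies in exactly $j$ sectors, so $\mathcal N(F)=0$. For $0<j<n$, the sectors are convex exactly when $p=j/n\le1/2$. Thus neither convexity nor the condition $p>1/2$ can be dropped from Theorem 1(a).

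**Independent thresholds.** If $K_i=\{x_i\le a\}$, then $\mathcal N(F)=nv_0(p)$. Theorem 1(b) is therefore sharp up to the factor $1+10q$.

**Opposing thresholds.** If $K_1=\{x_1\le a\}$ and $K_2=-K_1$ with $a>0$, then $\mathcal N(F)/2=(2p-1)q$. The bound in Theorem 1(a) must therefore vanish as $p\downarrow1/2$.

## 5 Main Results: Oscillators of Any Dimension

### 5.1 The Smallest TVGR at a Given Event Probability

Let $v(p)$ be the infimum of $\mathcal V$ over all dimensions, linearized oscillators, noise strengths, and convex event sets with $\mathcal E=p$.

**Theorem 2.** *We have*

$$
\begin{aligned}
v(p)&=0 &&\text{for }0<p\le\tfrac12,\\
v(p)&\ge\tfrac1{23}(2p-1)^2q &&\text{for }\tfrac12<p<1,\\
\frac{v_0(p)}{1+10q}\le v(p)&\le v_0(p) &&\text{for }\tfrac9{10}\le p<1 .
\end{aligned}
$$

*These statements also hold if $\Lambda$ is required to be diagonal with entries in $(0,1)$.*

*Proof.* Write $\psi_0$ and the first $n$ noise pairs as a linear image of a standard Gaussian vector $Z$. Each event $\{\psi_k\in E\}$ is then $\{Z\in K_k\}$ for a convex set $K_k$ of measure $p$. Since $\sum_k\Delta T_k$ is affine in $Z$, Theorem 1 gives the lower bounds.

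For the upper bound take $d=1$, $0<\Lambda<1$, $2D\Gamma_{ss}=1$ and $E=(-\infty,a]$. Write $1_E(x)=p-\varphi(a)x+f(x)$, so that $\operatorname{var}f(\psi_0)=v_0(p)$. Choose $\nu=0$ and $\zeta_k=-\varphi(a)\eta_k/(p(1-\Lambda))$. The summand in (2) becomes

$$
f(\psi_k)+\frac{\varphi(a)}{1-\Lambda}(\psi_{k+1}-\psi_k).
$$

The last term telescopes, so (3) gives $\mathcal V\le\frac{1+\Lambda}{1-\Lambda}v_0(p)$. Now let $\Lambda\to0$.

The case $p\le1/2$ is proved in SI Section S5, which turns the wheel into a stable oscillator. ∎

Since $\varphi(a)^2\sim2q^2\log(1/q)$ as $q\to0$, it follows that

$$
v(p)=q-\varphi(a)^2+O(q^2)=q-(2+o(1))\,q^2\log(1/q).
$$

To leading order, rare misses are at least as variable as a Poisson process. The first correction is attained by timing compensation in planar oscillators. All further dimensions together can save only $O(q^2)$.

### 5.2 Unruliness for Convex $E$

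We now fix the oscillator and vary $D$. Measure the distance from the limit cycle to the edge of the event set by

$$
\rho=\inf\{|\Gamma_{ss}^{-1/2}x|:x\notin E\}.
$$

**Theorem 3.** *Consider any linearized oscillator, and let $E\ne\mathbb R^d$ be convex with $0$ in its interior.*

1. *As $D\to0$, $\mathcal V=cD+o(D)$.*
2. *There is a noise strength $D_*<\rho^2/3$ at which $\mathcal V>1/34$.*
3. *If $E$ is bounded, then as $D\to\infty$,*
$$
\mathcal V=(1+o(1))\,\mathcal E+cD\mathcal E^2,\qquad 
\mathcal E\sim\frac{\operatorname{vol}E}{(4\pi D)^{d/2}\sqrt{\det\Gamma_{ss}}}.
$$
*In particular, $\mathcal V\to0$ when $d\ge2$.*

*Proof.* Parts 1 and 3 are proved in SI Section S4. For part 2, note that $\mathcal E$ is continuous in $D$ and tends to $1$ as $D\to0$. A supporting hyperplane at a nearest boundary point gives $\mathcal E\le\Phi(\rho/\sqrt{2D})$. At $D=\rho^2/3$ this is less than $0.9$, so $\mathcal E=0.9$ at some $D_*<\rho^2/3$. There Theorem 2 gives

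$$
\mathcal V\ge\tfrac12v_0(0.9)\ge\tfrac12(0.09-0.0309)>\tfrac1{34}.\qquad∎
$$

For $c>0$, the TVGR at $D_*$ exceeds the phase-reduction prediction by a factor of at least $1/(12c\rho^2)$. Smallness of the single number $c\rho^2$ therefore guarantees a strong rise, whatever the dimension, multipliers, or mixed term. Together with part 3, this confirms Karamchandani's speculation about bounded convex sets within the linearized model.

For planar oscillators an elementary argument gives a better constant. Let $0\le\Lambda<1$, and let $E$ be an interval of width $w$ with $0$ in its interior. The Hermite component of $1_E$ of degree $j\ge2$ is uncorrelated with the timing and has autocorrelation $\Lambda^{j|m|}\ge0$ at lag $m$. Hence $\mathcal V\ge v_0(\mathcal E)$, and $v_0(1/2)=\frac14-\frac1{2\pi}$. The TVGR thus overshoots its large-noise limit $cw^2/(4\pi\Gamma_{ss})$ whenever $cw^2/\Gamma_{ss}<\pi-2$, including in the "unclear" region.

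### 5.3 Example: A Star-Shaped Event Set

**Theorem 4.** *For every $\varepsilon>0$ and $c\ge0$, there is a linearized oscillator with $d=2$ and phase constant $c$, and a compact set $E$, star-shaped about the interior point $0$, such that*

$$
\mathcal V\le\varepsilon+cD\mathcal E^2\qquad\text{for all }D>0.
$$

*The matrices $\Lambda,\Gamma$ and the set $E$ can be chosen independently of $c$.*

The oscillator has complex multipliers, and $E$ is bounded by two arcs of logarithmic spirals (SI Section S5). The event probability still sweeps from $1$ to $0$. Since $D\mathcal E^2$ is bounded, taking $c$ small makes the entire TVGR curve lower than $2\varepsilon$.

## 6 Extensions

### 6.1 Colored Noise and Populations

Theorem 1 uses neither the Markov property nor a long-time limit. It applies to any finite collection of jointly Gaussian crossing positions whose convex event sets have a common probability $p>1/2$. This includes oscillators driven by colored Gaussian noise and linearly coupled populations. No pattern of correlations can bring the variance of the pooled count below $(2p-1)^2q/23$ per crossing.

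### 6.2 Excitable Event Sets

Suppose that events are crossings *outside* a convex set and that $\mathcal E<1/2$. Applying Theorem 1 to the complement gives $\mathcal V\ge(1-2\mathcal E)^2\mathcal E/23$. As $\mathcal E\to0$, the Fano factor satisfies

$$
\mathcal V/\mathcal E\ge1-O\big(\mathcal E\log(1/\mathcal E)\big),
$$

uniformly over linearized oscillators.

## 7 Discussion

In planar oscillators, the Markov-only peak can be traced to nonnegative correlations between events. That explanation fails in higher dimensions, but the peak survives for a geometric reason. Cancellation requires event sets to fit together like the sectors of a wheel. Convex sets of measure greater than $1/2$ cannot do so, even approximately and in high dimension.

Our oscillator results concern the model (1) and the quantity (2). We do not estimate the linearization error for a nonlinear oscillator. Two quantitative questions also remain open. The best constant in part 2 of Theorem 3 lies between $1/34$ and $1/4$, where the upper value follows from (3) with $\nu=0$, $\zeta_k=0$ and $\Lambda\to0$. The best power of $2p-1$ in Theorem 1(a) lies between $1$ and $2$.

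# Supplementary Information

For matrices, $\|\cdot\|$ is the Hilbert–Schmidt norm and $\preceq$ is the positive semidefinite order. Convex sets have null boundaries, so we may take the $K_i$ to be closed.

## S1 Smoothed Indicators of Convex Sets

Write $P_sF(x)=\mathbb EF(x+\sqrt s\,Z)$, and let $W_t$ be a standard Brownian motion in $\mathbb R^N$.

**Lemma S1.** *For bounded measurable $F$,*

$$
\mathcal N(F)=\int_0^1(1-t)\,\mathbb E\|\nabla^2P_{1-t}F(W_t)\|^2\,dt\ \ge\ \tfrac12\|\nabla^2P_1F(0)\|^2 .
$$

*Proof.* Let $F_k$ be the Hermite component of degree $k$. Then $P_{1-t}F_k(x)=t^{k/2}F_k(x/\sqrt t)$, and orthogonality gives

$$
\mathbb E\|\nabla^2P_{1-t}F(W_t)\|^2=\sum_{k\ge2}k(k-1)t^{k-2}\,\mathbb EF_k(Z)^2 .
$$

Since $\int_0^1(1-t)k(k-1)t^{k-2}dt=1$, the identity follows. The inequality keeps only the term $k=2$. ∎

Let $\kappa=\varphi(1)=0.24197\ldots$

**Lemma S2.** *Let $K$ be convex with $0<\gamma(K)<1$. For $s>0$, put $P=P_s1_K$ and $U=\Phi^{-1}(P)$. Then*

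$$
\sqrt s\,|\nabla P|\le\varphi(U),\qquad 
\frac{sU}{\varphi(U)}\nabla P\,\nabla P^T\ \preceq\ -s\nabla^2P\ \preceq\ 2\kappa I .
$$

*Proof.* For a unit vector $e$, write $Z_e=\langle e,Z\rangle$. Gaussian integration by parts gives

$$
\sqrt s\,\partial_eP=\mathbb E\,Z_e1_K(x+\sqrt sZ),\qquad 
-s\,\partial_e^2P=\mathbb E\,(1-Z_e^2)1_K(x+\sqrt sZ).
$$

Among events of probability $P$, the first expectation is largest for $\{Z_e\ge-U\}$, where it equals $\varphi(U)$. The second is at most $\mathbb E(1-Z_e^2)_+=2\kappa$.

Ehrhard's (1983) inequality states that $\Phi^{-1}\circ\gamma$ is concave under Minkowski combinations of convex sets. Applied to translates of $K/\sqrt s$, it shows that $U$ is concave. Therefore

$$
-\nabla^2P=\varphi(U)\big(U\,\nabla U\nabla U^T-\nabla^2U\big)\succeq\frac{U}{\varphi(U)}\nabla P\,\nabla P^T .\qquad∎
$$

In the setting of Theorem 1, let $g_i=\mathbb E\,Z1_{K_i}(Z)$. Lemma S2 at $s=1$, $x=0$ gives $|g_i|\le\varphi(a)$, and so

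$$
\mathcal N(1_{K_i})=pq-|g_i|^2\ge v_0(p). \tag{S1}
$$

Since $a>0$, it also gives $-\nabla^2P_1F(0)\succeq\frac a{\varphi(a)}\sum_ig_ig_i^T\succeq0$. Lemma S1 then yields

$$
\mathcal N(F)\ge\frac{a^2}{2\varphi(a)^2}\sum_{i,j}\langle g_i,g_j\rangle^2. \tag{S2}
$$

## S2 The Bound for All $p>1/2$

Inequality (S2) will suffice when the $g_i$ are large. When they are small, we use the whole integral in Lemma S1. The Hessians of different sets can cancel only through eigenvalues of the wrong sign, and we show that these carry too little weight.

### S2.1 A Matrix Inequality

**Lemma S3.** *Suppose that $M_i=A_i-B_i$ with $0\preceq A_i\preceq2\kappa I$ and $B_i\succeq0$. For $0\le r\le1$,*

$$
\Big\|\sum_iM_i\Big\|^2\ge\sum_i\Big[(2r-r^2)\|A_i\|^2-4r\kappa\operatorname{tr}B_i\Big].
$$

*Proof.* Put $A=\sum A_i$, $B=\sum B_i$ and $\theta=2r\kappa$. Let $T=\min(A,\theta)$, defined by functional calculus, and let $h(x)=x^2-(x-\theta)_+^2$. Expanding $\|A-B-T\|^2\ge0$ gives

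$$
\|A-B\|^2\ge\operatorname{tr}(2TA-T^2)-2\operatorname{tr}TB\ge\operatorname{tr}h(A)-2\theta\operatorname{tr}B .
$$

The function $h$ is convex and $h(0)=0$, so $\operatorname{tr}h(A)\ge\sum_i\operatorname{tr}h(A_i)$ (Rotfel'd, 1969). To see this, let $C=[A_1^{1/2}\ \cdots\ A_n^{1/2}]$. The matrix $C^TC$ has diagonal blocks $A_i$ and the same nonzero eigenvalues as $CC^T=A$. Apply Jensen's inequality to its diagonal entries in a basis that diagonalizes each block.

Finally, $(x-\theta)_+\le(1-r)x$ on $[0,2\kappa]$, so $h(x)\ge(2r-r^2)x^2$ there. ∎

### S2.2 The Weight of the Negative Eigenvalue

Fix a convex set $K$ of measure $p\in(1/2,1)$, and put $s=1-t$. Let $M(t)=-s\nabla^2P_s1_K(W_t)$, and let $\beta(t)$ be the trace of its negative part. Set $\alpha=\frac14-\frac1{2\pi}=0.09084\ldots$

**Lemma S4.** *The matrix $M(t)$ has at most one negative eigenvalue, and*

$$
\int_0^1\mathbb E\beta(t)\,\frac{dt}{s}\le\frac q2,\qquad 
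\int_0^1\mathbb E\beta(t)^2\,\frac{dt}s\le\alpha q .
$$

*Proof.* Lemma S2 bounds $M$ below by a matrix of rank at most one. This proves the first claim. With $U_-=\max(-U,0)$, the same lemma gives

$$
\frac\beta s\le\frac{U_-}{\varphi(U)}|\nabla P|^2,\qquad 
\frac{\beta^2}s\le U_-^2|\nabla P|^2. \tag{S3}
$$

The martingale $Y_t=P_{1-t}1_K(W_t)$ starts at $p$ and has $d\langle Y\rangle_t=|\nabla P|^2dt$. It ends at $0$ with probability $q$, and at $1$ otherwise.

Let $w\ge0$ be continuous with compact support in $(0,1/2)$, and put $\chi(x)=2\int(y-x)_+w(y)\,dy$. Then $\chi''=2w$ and $\chi(p)=\chi(1)=0$. Itô's formula gives

$$
\mathbb E\int_0^1w(Y_t)\,d\langle Y\rangle_t=q\chi(0)=2q\int_0^{1/2}y\,w(y)\,dy .
$$

By monotone convergence this applies to the two weights in (S3). After the substitution $y=\Phi(-z)$, the resulting bounds are

$$
2q\int_0^\infty z\,\Phi(-z)\,dz=\frac q2,\qquad 
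2q\int_0^\infty z^2\varphi(z)\Phi(-z)\,dz=2q\Big(\frac18-\frac1{4\pi}\Big).\qquad∎
$$

### S2.3 Proof of Theorem 1(a)

Let $A_i$ and $B_i$ be the positive and negative parts of the matrix $M_i(t)$ associated with $K_i$. Then $\|A_i\|^2=\|M_i\|^2-\beta_i^2$ and $A_i\preceq2\kappa I$. Apply Lemma S3, take expectations, and integrate against $dt/s$. Lemmas S1 and S4 give

$$
\mathcal N(F)\ge\sum_i\Big[(2r-r^2)\big(pq-|g_i|^2-\alpha q\big)-2r\kappa q\Big].
$$

With $y=\sum_i|g_i|^2/(nq)$, this reads

$$
\frac{\mathcal N(F)}{nq}\ge(2r-r^2)(p-y-\alpha)-2r\kappa. \tag{S4}
$$

*Case $y\le p/3$.* Put $X=2p/3-\alpha$, so that $p-y-\alpha\ge X$. Since $\alpha+\kappa=0.3328\ldots<1/3$, we have $X-\kappa\ge(2p-1)/3>0$. Taking $r=1-\kappa/X$ in (S4) and using $X\le2/3$ gives

$$
\frac{\mathcal N(F)}{nq}\ge\frac{(X-\kappa)^2}{X}\ge\frac{(2p-1)^2}6 .
$$

*Case $y>p/3$.* Keep the diagonal terms of (S2), for which $\sum_i|g_i|^4\ge nq^2y^2$. We have $a^2\ge\frac\pi2(2p-1)^2$ because $\varphi\le(2\pi)^{-1/2}$. We also have $\varphi(a)^2\le pq$ because $v_0(p)\ge0$. Hence

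$$
\frac{\mathcal N(F)}{nq}\ge\frac\pi4(2p-1)^2\frac{y^2}p\ge\frac\pi{72}(2p-1)^2\ge\frac{(2p-1)^2}{23}.\qquad∎
$$

## S3 The Sharp Bound Near $p=1$

We use the following result (Courtade, 2026, Corollary 2), which extends the centered inequality of Nakamura and Tsuji (2025).

**Tilted Gaussian correlation inequality.** *Let $h,h':\mathbb R^N\to[0,\infty)$ be upper semicontinuous and log-concave, with finite positive Gaussian integrals. If $\int zh\,d\gamma=\int zh'\,d\gamma=0$, then for every $\xi\in\mathbb R^N$,*

$$
\int h\,d\gamma\int h'\,d\gamma\le\int h(z)h'(z)e^{\langle\xi,z\rangle}d\gamma(z). \tag{S5}
$$

From this we derive a lower bound on the covariance of two uncentered convex sets. Its error terms will sum to a small multiple of $\mathcal N(F)$ itself.

### S3.1 Local Estimates for One Set

Let $K$ be convex with measure $p\ge0.9$, so that $a\ge1.281$. Write $P=P_11_K$, $g=\nabla P(0)$ and $u=g/p$. Then $|u|\le\varphi(a)/p\le0.195$. Define the Taylor remainders

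$$
R(y)=\log p+\langle u,y\rangle-\log P(y),\qquad 
S(y)=p+\langle g,y\rangle-P(y).
$$

**Lemma S5.** *For $|y|\le1/2$,*

$$
0\preceq\nabla^2R(y)\preceq0.6\,I,\qquad |\nabla R(y)|^2\le1.2\,R(y).
$$

*For $|y|\le0.195$, we have $0\le R(y)\le1.44\,S(y)$.*

*Proof.* Differentiation gives

$$
\nabla^2R=-\frac{\nabla^2P}P+\frac{\nabla P\,\nabla P^T}{P^2}=I-\operatorname{cov}(Z\mid y+Z\in K). \tag{S6}
$$

By Lemma S2, $U=\Phi^{-1}(P)$ is $1$-Lipschitz. For $|y|\le1/2$ we therefore have $U\ge0.78$. It follows that $-\nabla^2P\succeq0$, and hence $\nabla^2R\succeq0$.

On the same ball, $P\ge\Phi(0.78)>\mathbb P(|Z_1|\le1.22)$. For any unit vector $e$, real $m$, and $t>0$, this gives

$$
\mathbb P\big(|Z_e-m|\le t\ \big|\ y+Z\in K\big)\le\frac{\mathbb P(|Z_1|\le t)}{\mathbb P(|Z_1|\le1.22)} .
$$

The conditional variance of $Z_e$ is thus at least $\mathbb E[Z_1^2\mid|Z_1|\le1.22]=0.405\ldots$ By (S6), $\nabla^2R\preceq0.6I$.

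Since $\nabla R(0)=0$, we can write $\nabla R(y)=Hy$ with $0\preceq H\preceq0.6I$. The point $\tilde y=y-\nabla R(y)/0.6$ therefore lies in the ball, and

$$
0\le R(\tilde y)\le R(y)-|\nabla R(y)|^2/1.2 .
$$

For $|y|\le0.195$ we have $U\ge1.086$. Lemma S2 and (S6) then give

$$
\nabla^2R\preceq\Big(\frac1{\Phi(U)}+\frac{\varphi(U)}{U\Phi(U)^2}\Big)\nabla^2S .
$$

The coefficient decreases in $U$ and equals $1.435\ldots$ at $U=1.086$. Integrating twice along the segment from $0$ to $y$ proves the last claim. ∎

### S3.2 The Covariance of Two Sets

**Lemma S6.** *Let $K,K'$ be convex sets of measure $p\in[0.9,1)$, and use primes for the quantities associated with $K'$. Then*

$$
\operatorname{cov}(1_K,1_{K'})\ge\langle g,g'\rangle-3.6\,p^2\big(S(u')+S'(u)\big).
$$

*Proof.* Put $x=u+u'$. By Lemma S5, the map $y\mapsto u'+\nabla R(y)$ is a contraction of the closed ball of radius $1/2$ into itself. Its fixed point $y$ satisfies $x-y=\nabla\log P(y)$. Define

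$$
h(z)=1_K(x+z)e^{-\langle x-y,z\rangle},\qquad 
\Theta(b)=\log P(b)+\tfrac12|x-b|^2 .
$$

A Gaussian shift gives $\int h\,d\gamma=e^{\Theta(y)}$ and

$$
\int zh\,d\gamma=e^{|x-y|^2/2}\big(\nabla P(y)-(x-y)P(y)\big)=0 .
$$

Construct $y',h',\Theta'$ in the same way with the two sets exchanged. In (S5), choose $\xi$ so that the integrand on the right is $1_{K\cap K'}(x+z)e^{-\langle x,z\rangle}$. Its integral is $e^{|x|^2/2}\gamma(K\cap K')$, so

$$
\log\gamma(K\cap K')\ge\Theta(y)+\Theta'(y')-\tfrac12|x|^2. \tag{S7}
$$

On the ball, $\nabla^2\Theta\succeq0.4I$. Also $\nabla\Theta(u')=-\nabla R(u')$. Lemma S5 therefore gives

$$
\Theta(y)\ge\Theta(u')-\frac{|\nabla R(u')|^2}{0.8}\ge\log p+\langle u,u'\rangle+\tfrac12|u|^2-2.5\,R(u').
$$

Insert this and its counterpart for $\Theta'$ into (S7):

$$
\log\frac{\gamma(K\cap K')}{p^2}\ge\langle u,u'\rangle-2.5\big(R(u')+R'(u)\big).
$$

The result follows from $\log t\le t-1$ and $R\le1.44\,S$. ∎

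### S3.3 Proof of Theorem 1(b)

Sum Lemma S6 over $i\ne j$. Since $S_i(u_i)\ge0$, we obtain

$$
\mathcal N(F)\ge\sum_i\mathcal N(1_{K_i})-7.2\,p^2\sum_{i,j}S_i(u_j). \tag{S8}
$$

Let $e_y(z)=e^{\langle y,z\rangle-|y|^2/2}-1-\langle y,z\rangle$, and put $G=\sum_je_{u_j}$. A Gaussian shift gives $S_i(y)=-\mathbb E[1_{K_i}e_y]$. Since $G$ is orthogonal to all affine functions,

$$
\sum_{i,j}S_i(u_j)=-\mathbb E[FG]\le\sqrt{\mathcal N(F)\,\mathbb EG^2}.
$$

Now $\mathbb E[e_ye_{y'}]=e^{\langle y,y'\rangle}-1-\langle y,y'\rangle$. This is at most $0.51\langle y,y'\rangle^2$ when $|y|,|y'|\le0.195$. Hence, by (S2),

$$
\mathbb EG^2\le\frac{0.51}{p^4}\sum_{i,j}\langle g_i,g_j\rangle^2\le1.02\,\frac{\varphi(a)^2}{a^2p^4}\,\mathcal N(F).
$$

The ratio $aq/\varphi(a)=\int_0^\infty e^{-t-t^2/(2a^2)}dt$ increases with $a$. Its value at $p=0.9$ gives $\varphi(a)/a\le1.37q$. The error term in (S8) is therefore at most

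$$
7.2\times1.01\times1.37\;q\,\mathcal N(F)\le10q\,\mathcal N(F).
$$

Rearranging and using (S1) completes the proof. ∎

## S4 The Weak- and Strong-Noise Limits

*Proof of Theorem 3, part 1.* The triangle inequality and (3) give

$$
\big|\sqrt{\mathcal V}-\mathcal E\sqrt{cD}\big|\le\sigma(1_E)\le\sqrt{C_0(1-\mathcal E)} .
$$

For standard Gaussian $Z\in\mathbb R^d$, we have $1-\mathcal E\le\mathbb P(|Z|\ge\rho/\sqrt{2D})=o(D)$. ∎

*Proof of Theorem 3, part 3.* The formula for $\mathcal E$ follows by integrating the Gaussian density over the bounded set $E$. Let $\mathcal E_m=\mathbb P(\psi_0\in E,\psi_m\in E)$. Then

$$
\frac{\sigma^2(1_E)}{\mathcal E}=1-\mathcal E+2\sum_{m\ge1}\frac{\mathcal E_m-\mathcal E^2}{\mathcal E}.
$$

The transition density is uniformly $O(D^{-d/2})$, so each term of the series tends to zero. By (3), the terms are dominated by $\|A^m\|_{op}$. Thus $\sigma^2(1_E)\sim\mathcal E$.

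Gaussian regression gives

$$
\operatorname{cov}(1_E(\psi_0),\Delta T_k)=\langle b_k,\mathbb E\,\psi_01_E(\psi_0)\rangle ,
$$

where the vectors $b_k$, $k\in\mathbb Z$, are summable and independent of $D$. Since $E$ is bounded, the mixed term $-2\mathcal E\sum_k\operatorname{cov}(1_E(\psi_0),\Delta T_k)$ is $O(\mathcal E^2)$. The temporal term is $cD\mathcal E^2$. ∎

## S5 Oscillators with Nearly Perfect Cancellation

### S5.1 Sectors under a Slowly Damped Rotation

Identify $\mathbb R^2$ with $\mathbb C$. For a large integer $L$, take

$$
\omega=2\pi/L,\qquad \lambda=1-L^{-5/2},\qquad \Lambda=\lambda e^{i\omega},\qquad \Gamma=(1-\lambda^2)I .
$$

**Lemma S7.** *As $L\to\infty$, $\sigma(1_C)\to0$ uniformly over $D$ and over all sectors $C$ with apex $0$.*

*Proof.* By scaling, assume $2D=1$. Let $f(\theta)=\{\theta/2\pi\}-\frac12$, where braces denote the fractional part. Up to a constant, a sector indicator is the difference of two rotations of $f(\arg\psi)$. The law of the process is rotation invariant, so it suffices to show that $\sigma(f)\to0$.

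Use the orthonormal basis of complex Hermite polynomials, indexed by degree $k$ and angular frequency $j$ with $|j|\le k$. The transition operator has eigenvalues $\lambda^ke^{ij\omega}$ in this basis. A function $g$ with coefficients $g_{jk}$ therefore satisfies

$$
\sigma^2(g)=\sum_{k\ge1}\sum_j|g_{jk}|^2\frac{1-\lambda^{2k}}{|1-\lambda^ke^{ij\omega}|^2}. \tag{S9}
$$

For $0\le\theta<2\pi$, split $f=f_1+f_2$, where

$$
f_1(\theta)=\frac{\lfloor\theta/\omega\rfloor-(L-1)/2}{L},\qquad f_2(\theta)=\frac{f(L\theta)}L .
$$

The function $f_2$ has variance $1/(12L^2)$. Its frequencies are nonzero multiples of $L$, so its degrees are at least $L$. By (S9),

$$
\sigma^2(f_2)\le\frac1{6L^2(1-\lambda^L)}=O(L^{-1/2}).
$$

The $L$ values of $f_1$ sum to zero. Hence $f_1(\theta)=h(\theta+\omega)-h(\theta)$ for a periodic step function $h$, which jumps by at most $1/2$ at each multiple of $\omega$. Let $X,X''$ be independent standard planar Gaussian vectors, and put $X'=\lambda^2X+\sqrt{1-\lambda^4}\,X''$. Since $|1-e^{ij\omega}|\le2|1-\lambda^ke^{ij\omega}|$, (S9) gives

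$$
\sigma^2(f_1)\le4\sum_{j,k}|h_{jk}|^2(1-\lambda^{2k})=2\,\mathbb E\big(h(\arg X)-h(\arg X')\big)^2 .
$$

Let $\Delta\in[0,\pi]$ be the angle between $X$ and $X'$. Given the signed angle, $\arg X$ is uniform. The number of jump locations on the shorter arc therefore has conditional mean $x=\Delta/\omega$ and takes at most two adjacent integer values. Its conditional second moment is at most $x+x^2$, so $\sigma^2(f_1)\le\frac12\mathbb E(x+x^2)$.

Put $\tau^2=\lambda^{-4}-1\sim4L^{-5/2}$. Then $\Delta\le\pi\min(1,\tau|X''|/|X|)$, and $\mathbb P(|X''|^2/|X|^2>t)=1/(1+t)$. It follows that

$$
\mathbb E\Delta^2\le\pi^2\tau^2\log(1+\tau^{-2}).
$$

Thus $\mathbb Ex^2=O(L^{-1/2}\log L)$, and $\sigma(f_1)\to0$. ∎

For $p\le1/2$, a sector of angle $2\pi p$ is convex and has event probability $p$. Taking $\nu=0$ and $\zeta_k=0$ proves that $v(p)=0$.

### S5.2 Real Floquet Multipliers

Fix $L$ and $2D=1$, and write the planar process as $z_k=\sum_{j\ge0}\Lambda^j\eta_{k-1-j}$.

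The sequences $(\mu^j)_{j\ge0}$ with $0<\mu<1$ span a dense subspace of $\ell^1$. Indeed, a bounded sequence annihilating all of them defines a power series that vanishes on $(0,1)$. We can therefore approximate $(\Lambda^j)_j$ in $\ell^1$ by a finite sum $(\sum_iC_i\mu_i^j)_j$ with real $2\times2$ matrices $C_i$. Define stationary processes by

$$
y^i_{k+1}=\mu_iy^i_k+\eta_k+\delta\xi^i_k,\qquad z'_k=\sum_iC_iy^i_k ,
$$

where $\delta>0$ and the $\xi_k^i$ are independent standard planar Gaussian vectors. The vector $(y_k^i)_i$ satisfies (1) with diagonal multipliers in $(0,1)$ and positive definite noise covariance.

As the approximation improves, with $\delta$ chosen sufficiently small each time, the covariance sequence of $z'$ converges in $\ell^1$ to that of $z$. The laws of $z_0'$ and of $(z'_0,z'_m)$ for fixed $m\ge1$ then converge in total variation, since their limits are nondegenerate Gaussians. The maximal correlation bound controls the tails of the covariance series uniformly. Hence $\sigma^2(1_C)$ converges uniformly over all planar Borel sets $C$.

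Choose a sector $C$ of angle at most $\pi$ with $\mathbb P(z_0'\in C)=p$. Its preimage under $(y^i)_i\mapsto\sum_iC_iy^i$ is convex. With $\nu=0$ and $\zeta_k=0$, its TVGR can be made arbitrarily small by Lemma S7. This completes the proof of Theorem 2. ∎

### S5.3 Proof of Theorem 4

Use the oscillator of Section S5.1, with $L$ so large that every sector has $\sigma(1_C)\le\sqrt\varepsilon/2$. Take $\nu=0$, and let $\zeta_k$ be independent of $\eta_k$ with variance $c/2$. Then $\mathcal V=\sigma^2(1_E)+cD\mathcal E^2$. Set

$$
E=\{re^{i\theta}:|\theta|\le\pi,\ 0\le r\le e^{-M|\theta|}\}.
$$

This set is compact and star-shaped, and it contains a disc about $0$. At radius $r$ it occupies an arc of half-angle $\min(\pi,(\log(1/r))_+/M)$, which is a $1/M$-Lipschitz function of $\log r$.

Let $C_D$ be the sector with the half-angle found at $r=\sqrt{2D}$. Since $\psi_0$ has the law of $\sqrt{2D}\,Z$ for a standard planar Gaussian vector $Z$,

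$$
\mathbb P(\psi_0\in E\,\triangle\,C_D)\le\frac{\mathbb E\big|\log|Z|\big|}{\pi M}\qquad\text{for every }D.
$$

By (3), a sufficiently large $M$ gives $\sigma(1_E-1_{C_D})\le\sqrt\varepsilon/2$ for all $D$. The triangle inequality then gives $\sigma^2(1_E)\le\varepsilon$. ∎
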